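# On the Termination and the Cost of Multi-Moded Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modular termination proof needs from a library module a relation and a class of calls on which the module terminates. We determine which such guarantees a pure logic program can give, and what they cost. We consider LDNF-resolution without floundering, over a finite signature. We characterize exactly the pairs of a relation and a class of atomic queries that some program realizes. It follows that negation can be eliminated, and that implementations for different modes can be merged into one definite program, with no loss of termination.

Efficiency, in contrast, can be lost. Consider any program that defines matrix–vector multiplication over GF(2) by one predicate and runs in both directions. For almost all invertible $n\times n$ matrices, the average sizes of its forward and backward search trees have product at least $2^{n-O(\sqrt{n\log n})}$. This bound is unconditional and is optimal up to the lower-order term, although each direction alone is polynomial. For partially instantiated inputs we obtain a doubly exponential bound.

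## 1 Introduction

A logic program defines a relation without saying which arguments are given and which are sought. One would therefore like to write a library predicate once and call it in every way that makes sense. Under the leftmost selection rule this often fails: a definition that works in one direction loops, or searches blindly, in another.

The problem is central to modular termination proofs. These were introduced by Apt and Pedreschi (1994) on the basis of acceptability (Apt and Pedreschi 1993). Bossi, Cocco, Etalle and Rossi (2002) made the level mappings of different modules independent. In their main technical theorem, the lower module contributes only its meaning and its termination on a class of queries. They observe that such a module could even be written in another language. When a relation is needed in two modes, they use two renamed copies, such as `append1` and `append2`.

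These methods verify a module that has already been written. They leave open whether a module with the desired guarantee exists, and whether the copies are a convenience or a necessity. Positive answers are known for total recursive functions used in one direction (Bezem 1993) and for particular arithmetic relations used in all modes (Kiselyov et al. 2008). We know of no general characterization, and of no lower bound on the cost of multiple moding that applies to all programs for a relation.

We answer both questions for programs executed by LDNF-resolution without floundering. Thus there is no `var`, cut, delay declaration or tabling. The signature is finite, and the cost of a query is the size of its search tree.

- **Termination.** Theorem 10 characterizes, without reference to programs, the relations and classes of atomic queries that a module can realize. For a recursively enumerable relation and class of queries without repeated variables, the only requirement is that finite answer sets be computable (Theorem 13). With repeated variables there is a further obstacle: no program for `append` terminates on `append(X,[0],X)`.
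- **Cost of modes.** Finitely many modes of polynomial cost can be merged at cost $2^{O(N)}$ on inputs of size $N$. In general this cannot be improved to $2^{o(N)}$. For matrix–vector multiplication we determine the whole trade-off, up to lower-order terms in the exponent (Theorem 19). A predicate that multiplies at polynomial cost solves linear systems essentially no faster than by trying all vectors.
- **Cost of partial data.** There is a regular set of trees for which certain failing queries of size $O(n)$ can be made to terminate, but only at cost $2^{2^{\Theta(n)}}$ (Theorem 22).

Section 2 fixes the notation and Section 3 proves the characterization. Section 4 specializes it to moded and typed queries. Section 5 contains the lower bounds. Section 6 relates the results to the method of Bossi et al., and Section 7 discusses other work.

## 2 Preliminaries

We follow the terminology of Apt (1997). Programs and queries are written over a fixed finite set of function symbols, which includes `0`, `1`, `s`, the list constructors and a ternary symbol `node`. Predicate symbols are unrestricted. The lower bounds of Section 5 do not use the finiteness of the signature.

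We write $[A]$ for the set of ground instances of an atom $A$, and put $[F]=\bigcup_{A\in F}[A]$ for a set $F$ of atoms. Atoms are renamed apart before we ask whether they unify, so two atoms unify iff they have a common ground instance. An atom is *linear* if no variable occurs in it twice. The numeral $\mathtt{s}^k(\mathtt{0})$ is written $\bar k$, and "r.e." means recursively enumerable.

### 2.1 General Programs and Cost

A *general program* is a finite set of clauses whose bodies may contain negative literals. It is *definite* if they contain none. LDNF-resolution always selects the first literal. A ground literal $\neg H$ is deleted if the subsidiary tree for $H$ is finitely failed, and it fails if that tree is successful. Selecting a non-ground negative literal is called *floundering*.

**Definition 1 (Handled Query, Cost).** A program $P$ *handles* a query $Q$ if the construction of the LDNF-tree of $P\cup\{Q\}$, with its subsidiary trees, halts and never flounders. The *cost* of $Q$ is then the number of nodes of the main tree.

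For a definite program, handling $Q$ means that all LD-derivations of $Q$ are finite. The queries handled by $P$ form an r.e. set. The cost charges nothing for unification or for subsidiary trees, which only strengthens our lower bounds.

We use two standard facts about definite programs.

First, the usual translation of primitive recursive definitions into clauses (Šebelík and Štěpánek 1982) gives a predicate for each primitive recursive function. A call with ground inputs terminates and has only ground answers. On numerals its unique answer is the value of the function.

Second, by simulating a Turing machine, every polynomial-time function of ground terms can be computed at polynomial cost on ground inputs.

### 2.2 Traces

All our arguments compare the trees of different queries. We therefore name nodes in a way that does not depend on the query.

**Definition 2 (Trace, Run).** A *step* of $P$ is either a clause of $P$, or a ground literal $\neg H$ such that $H$ has a finitely failed LDNF-tree. A *trace* is a finite sequence of steps.

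To *run* a trace $\pi$ from an atom $B$, start with the query $B$ and perform the steps in order. A clause is resolved with the first literal. A step $\neg H$ is unified with the first literal, which is then deleted. If all steps can be performed, the *result* is the pair $(B_\pi,Q_\pi)$, where $B_\pi$ is $B$ under the composed unifiers and $Q_\pi$ is the last query.

Results are unique up to renaming. Runs are the LD-derivations of a possibly infinite definite program, obtained by reading each $\neg q$ as a new predicate and adding the literal steps as facts. A run is an initial part of an LDNF-derivation exactly when each negative literal is already ground when it is selected.

**Lemma 3.** *Let $A$ be an instance of $B$. A trace $\pi$ can be run from $A$ iff it can be run from $B$ and $A$ unifies with $B_\pi$. In that case the result from $A$ is a variant of $(B_\pi\mu,Q_\pi\mu)$, where $\mu$ is a relevant mgu of $A$ and $B_\pi$.*

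*Proof.* This is the lifting lemma for the definite program just described. Running $\pi$ from $B$ solves the equations between the selected literals and the heads of the steps. Running it from $A$ solves the same equations together with $B=A$, where $A$ is renamed apart. Solving this last equation first or last gives the same result up to renaming. ∎

**Lemma 4.** *Suppose that $P$ handles the atom $A$. Then the nodes of the main tree of $A$ correspond bijectively to the traces that can be run from $A$. Whenever such a run ends in a query with a negative first literal, this literal is ground. Moreover, $P$ handles every instance of $A$.*

*Proof.* The first two claims follow by induction on the length of the trace. At a node of the tree, a negative first literal is ground because there is no floundering. Hence the steps that extend the run are exactly those that give children of the node.

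By Lemma 3, every run from an instance of $A$ is an instance of a run from $A$ with the same trace. So there are finitely many such runs, and they select the same ground negative literals as the corresponding runs from $A$. ∎

From now on we identify nodes with traces.

### 2.3 Interface of a Module

**Definition 5 (Interface).** A *specification* for a predicate $p$ is a set $S$ of ground $p$-atoms. A program *implements* $S$ if the ground $p$-atoms that have a successful LDNF-derivation are exactly those of $S$.

An *interface* is a pair $(S,\mathcal C)$, where $\mathcal C$ is a set of $p$-atoms. A program *realizes* it if the program implements $S$ and handles every atom of $\mathcal C$.

We also need the complement construction for linear terms (Lassez and Marriott 1987).

**Lemma 6.** *From a linear $p$-atom $A$ one can compute a finite set $\mathit{co}(A)$ of $p$-atoms, none of which unifies with $A$, such that every ground $p$-atom lies in $[A]\cup[\mathit{co}(A)]$. The same holds for linear tuples of terms.*

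*Proof.* Form one atom for each occurrence of a function symbol in $A$ and each different function symbol $f$. It has the symbols of $A$ on the path to that occurrence, $f$ at the occurrence, and distinct fresh variables elsewhere. Since $A$ is linear, a ground atom outside $[A]$ differs from $A$ in some function symbol. An outermost difference determines an atom of $\mathit{co}(A)$ that covers it. ∎

## 3 Realizable Interfaces

A program cannot see whether an argument is instantiated. A finite tree for one query therefore carries information about the whole relation. The next notion describes this information.

**Definition 7 (Bracket).** A *bracket* for $S$ is a pair $(L,D)$ of finite sets of $p$-atoms such that
$$[L]\subseteq S\subseteq [L]\cup[D].$$
It *settles* an atom $A$ if no atom of $D$ unifies with $A$.

The atoms of $L$ are accepted cases, and those of $D$ are deferred cases. We first extract brackets from programs.

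**Lemma 8.** *Let the general program $P$ implement $S$ and handle the $p$-atom $A$. From $P$ and $A$ one can compute a bracket for $S$ that settles $A$.*

*Proof.* Let $B=p(X_1,\ldots,X_n)$ with distinct variables. By Lemma 3, each of the finitely many nodes $\pi$ of the tree of $A$ can be run from $B$, with result $(B_\pi,Q_\pi)$.

Suppose that $Q_\pi$ begins with $\neg H$, and let $\mu$ be a relevant mgu of $A$ and $B_\pi$. By Lemmas 3 and 4, $H\mu$ is ground. Hence
$$\mathit{Var}(H)\subseteq \mathit{Var}(B_\pi).\tag{1}$$
Let $\mathbf Z$ list the variables of $H$. The tuple $\mathbf Z\mu$ is ground, and so it is linear.

Let $L$ consist of the atoms $B_\pi$ for which $\pi$ is a node and $Q_\pi$ is empty. Let $D$ consist of the following atoms:

- $B_{\pi e}$, whenever $\pi$ is a node, $e$ is a clause, and $\pi e$ can be run from $B$ but not from $A$;
- $B_\pi\{\mathbf Z/\mathbf t\}$, whenever $\pi$ is a node, $Q_\pi$ begins with a negative literal, and $\mathbf t\in\mathit{co}(\mathbf Z\mu)$, taken with fresh variables.

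Atoms of the first kind do not unify with $A$, by Lemma 3. Any common ground instance $B_\pi\eta$ of $A$ and $B_\pi$ satisfies $\mathbf Z\eta=\mathbf Z\mu$. So atoms of the second kind do not unify with $A$ either.

We show $[L]\subseteq S$. Let $G\in[B_\pi]$, where $\pi$ is a node and $Q_\pi$ is empty. By Lemma 3, $\pi$ can be run from $G$. By (1), applied to the prefixes of $\pi$, every negative literal selected in this run is ground. The run is thus a successful LDNF-derivation, and $G\in S$.

We show $S\subseteq[L]\cup[D]$. Let $G\in S$, and let $\sigma$ be the trace of a successful derivation of $G$. Let $\pi$ be the longest prefix of $\sigma$ that is a node of the tree of $A$, and write $G=B_\pi\eta$. There are three cases.

- If $\pi=\sigma$, then $G\in[L]$.
- If the next step is a clause $e$, then $G\in[B_{\pi e}]\subseteq[D]$.
- Otherwise, by (1), the next step is $\neg H\eta$. If $\mathbf Z\eta=\mathbf Z\mu$, this step would also extend the run from $A$, contrary to the choice of $\pi$. Hence $\mathbf Z\eta$ is an instance of a member of $\mathit{co}(\mathbf Z\mu)$, and $G\in[D]$. ∎

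For the converse, a program must be able to unify its argument with computed patterns. Number the variables $V_0,V_1,\ldots$ and the function symbols $f_1,\ldots,f_q$. Give $V_i$ the code $3^i$. Give $f_j(t_1,\ldots,t_a)$ the code $2^j3^{c_1}5^{c_2}\cdots$, where $c_l$ is the code of $t_l$.

**Lemma 9.** *Let $F_0,F_1,\ldots$ be a primitive recursive sequence of finite lists of terms. There is a definite program that handles all ground queries and defines a predicate `table` with the following properties.*

- *For every $k$ and every term $t$, the query $\mathtt{table}(\bar k,t)$ is handled. The computed instances of $t$ are its most general common instances with the members of $F_k$.*
- *A call whose first argument is ground and is not a numeral fails finitely.*

*Proof.* Let `size` compute the length of $F_k$, and let `entry` compute the code of its $i$-th member, counting from $0$. Let `pr0`, `pr1`, … compute the exponents of $2,3,\ldots$ in a number, with value $0$ at $0$. These functions are primitive recursive, and only finitely many are needed. Add the following clauses, with one copy of the last clause for each symbol $f_j$ of arity $a$, where `j` stands for $\bar j$.

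```
nat(0).           nat(s(N)) ← nat(N).
less(0,s(N)).     less(s(I),s(N)) ← less(I,N).
nth(0,[T|E],T).   nth(s(I),[U|E],T) ← nth(I,E,T).

table(K,T) ← nat(K), size(K,N), less(I,N), entry(K,I,C), dec(C,E,T).

dec(C,E,T) ← nat(C), pr0(C,0), pr1(C,I), nth(I,E,T).
dec(C,E,fj(T1,...,Ta)) ← nat(C), pr0(C,j),
      pr1(C,C1), dec(C1,E,T1), ..., pra(C,Ca), dec(Ca,E,Ta).
```

A call of `nat` or `nth` terminates if its first argument is ground. A call of `less` terminates if its second argument is ground. A call of `dec` with a ground first argument terminates, because its recursive calls have smaller numerals. This gives all the termination claims.

Let $c$ be the code of a term $u$, and rename the variables $V_i$ apart from the call. By induction on $u$, the call $\mathtt{dec}(\bar c,e,t)$ computes a most general solution, if one exists, of the following conditions: $t=u$, and $V_i$ is the $i$-th element of $e$ for every $V_i$ occurring in $u$. In the clause for `table`, $e$ is a fresh variable. So the effect is to unify $t$ with a fresh copy of $u$. ∎

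We can now prove the characterization.

**Theorem 10.** *For an interface $(S,\mathcal C)$ the following are equivalent.*

1. *Some general program realizes $(S,\mathcal C)$.*
2. *Some definite program realizes $(S,\mathcal C)$.*
3. *$S$ is r.e., and there is an r.e. set of brackets for $S$ such that every atom of $\mathcal C$ is settled by one of them.*

*Proof.* Clearly 2 implies 1.

Assume 1. The success set of a program is r.e. Enumerating the handled $p$-atoms and applying Lemma 8 to each gives the brackets required by 3.

Assume 3, and let $B=p(X_1,\ldots,X_n)$. Add to the given brackets the pair $(\emptyset,\{B\})$, and the pair $(\{G\},\{B\})$ for each $G\in S$. The result is a non-empty r.e. set of brackets. It therefore has a primitive recursive enumeration $(L_k,D_k)_{k\geq0}$ in which every member occurs infinitely often.

Identify an atom with the list of its arguments. Let `accept` and `defer` be the predicates that Lemma 9 gives for $(L_k)$ and $(D_k)$, with disjoint auxiliary predicates. Add the clauses

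```
p(X1,...,Xn) ← stage(0,[X1,...,Xn]).
stage(K,T) ← accept(K,T).
stage(K,T) ← defer(K,T), stage(s(K),T).
```

A ground $p$-atom can succeed only if it lies in some $[L_k]$, and hence in $S$. Conversely, let $G\in S$, and let $k$ be least with $G\in[L_k]$. Such a $k$ exists because of the added brackets. For each $l<k$ we have $G\in[D_l]$. So $G$ reaches stage $k$ and succeeds there. The program thus implements $S$.

Let $A\in\mathcal C$ be settled by $(L_k,D_k)$. In any derivation from $A$, the second argument of `stage` is an instance of the argument list of $A$. Hence `defer` fails at stage $k$. A derivation therefore contains finitely many calls of `accept` and `defer`, and each of them terminates by Lemma 9. ∎

**Corollary 11.** *Let $P_0,P_1,\ldots$ be a non-empty finite or r.e. family of general programs that implement $S$. One definite program implements $S$ and handles every $p$-atom that is handled by some $P_i$.*

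*Proof.* The construction of Lemma 8 is uniform in the program. So the brackets obtained from all the $P_i$ form an r.e. set, and Theorem 10 applies. ∎

For a single program, the corollary eliminates negation while preserving the ground answers and all terminating, non-floundering calls of $p$. It needs no assumption about modes, stratification or local variables.

The theorem also yields impossibility results.

**Example 12.** Let $S$ specify list concatenation, and let $A=\mathtt{append(X,[0],X)}$. No instance of $A$ is in $S$. We show that no program implementing $S$ handles $A$.

Suppose that $(L,D)$ settles $A$. Let $k$ exceed by at least $2$ the size of every atom of $L\cup D$. Writing lists as words, the atom $\mathtt{append}(1^k,[0],1^k0)$ belongs to $S$. It is therefore an instance of some $B\in L\cup D$.

The first argument of $B$ ends in a variable $V$, which is matched with $1^i$ for some $i\geq2$. Every other variable occurrence of $B$ is matched with $1$, with a subterm of $[0]$, or with a list ending in $0$. So $V$ occurs only once in $B$.

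Changing the value of $V$ to $1^i0$ gives $\mathtt{append}(1^k0,[0],1^k0)$, a common instance of $B$ and $A$. This is impossible both for $B\in L$ and for $B\in D$.

## 4 Well-Behaving Queries

The obstacle in Example 12 comes from the repeated variable. It disappears for the classes of queries that are commonly used in termination proofs.

### 4.1 Linear Atoms

**Theorem 13.** *Let $S$ be r.e., and let $\mathcal C$ be an r.e. set of linear $p$-atoms. Then $(S,\mathcal C)$ is realizable iff some algorithm computes, for each $A\in\mathcal C$, a finite set of atoms $L_A$ with $[L_A]=S\cap[A]$.*

*Proof.* Given a realizing program, take for $L_A$ the computed instances of $A$. Lemmas 3 and 4 give $[L_A]=S\cap[A]$.

Given the algorithm, the pair $(L_A,\mathit{co}(A))$ is a bracket that settles $A$. So Theorem 10 applies. ∎

By Lemma 4, the program also handles all instances of the atoms of $\mathcal C$. This covers the usual classes of queries.

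A *mode* divides the argument positions into inputs and outputs, and an atom is *well-moded* if its inputs are ground. Every well-moded atom is an instance of a linear well-moded atom. An atom is *well-typed* if its inputs belong to prescribed types. It is an instance of a linear well-typed atom whenever each term of a type is an instance of a linear term of that type. This holds for *Any*, *Ground* and *List*.

Thus, for an r.e. relation and such an r.e. class of calls, a procedure in any language that returns the finitely many answers can be replaced by a definite program.

### 4.2 Merging Modes

For finitely many modes there is a direct construction with an explicit cost.

**Proposition 14.** *Let $p$ have arity $k$, and let $m_1,\ldots,m_r$ be modes for it. Let $P$ define renamed copies $p_1,\ldots,p_r$ of $p$, each implementing $S$ up to its name. Suppose that $P$ handles every $p_i$-atom that is well-moded in $m_i$ at cost at most $t(N)$. Here $N$ is the number of symbols in the inputs, and $t$ is non-decreasing.*

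*Then $P$ can be extended by definite clauses to a program that implements $S$ and handles every $p$-atom that is well-moded in some $m_i$, at cost $2^{O(N)}t(kN)$.*

*Proof.* We read the arguments in parallel, one symbol at a time. Add the following clauses, with one copy of the last clause for each function symbol `f`.

```
p(X1,...,Xk) ← next([X1],...,[Xk],[X1,...,Xk]).
read([],[]).
read([f(Z1,...,Za)|Ts],[Z1,...,Za|Ts]).
```

For each $I\subseteq\{1,\ldots,k\}$ we add one more clause. Let `ul` be `[]` if $l\in I$, and `[Hl|Tl]` otherwise. If $I$ contains all input positions of some mode, choose one such mode $m_i$ and add

```
next(u1,...,uk,[X1,...,Xk]) ← pi(X1,...,Xk).
```

Otherwise add

```
next(u1,...,uk,Xs) ← read(u1,V1), ..., read(uk,Vk), next(V1,...,Vk,Xs).
```

In every call of `next`, the $l$-th argument is the proper list of the unread subterms of `Xl`. Hence exactly one clause applies. If this list is empty after $j$ rounds, then `Xl` is ground and has at most $j$ symbols.

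For a well-moded call there are at most $N$ rounds, each with a bounded number of outcomes. Every branch that survives them reaches a well-moded call of some $p_i$ whose inputs have size at most $kN$. This gives the cost bound. A ground call reaches exactly one call of some $p_i$, with the same arguments, so $S$ is implemented. ∎

## 5 The Cost of Multiple Moding

We now show that the exponential factor in Proposition 14 cannot be avoided by any program.

### 5.1 A General Lower Bound

We identify bit vectors with lists of `0` and `1`. An *equational set* is a non-empty subset of $\{0,1\}^{2n}$ defined by equations of the forms $z_l=0$, $z_l=1$ and $z_l=z_{l'}$. It is an affine subspace over GF(2). If its dimension is $d$, its *codimension* is $2n-d$.

**Definition 15 (Spread Relation).** Let $1\leq h\leq n$ be integers and let $K\geq1$. A relation $R\subseteq\{0,1\}^n\times\{0,1\}^n$ is *$(h,K)$-spread* if every equational set $W$ of codimension $k$ satisfies
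$$|W\cap R|\leq K\,2^{\,n-\min(k,h)}.$$

Throughout this subsection we assume the following.

- $P$ is a general program with at most $c$ clauses that implements $S$, and $\mathbf g$ is a sequence of ground terms.
- The relation $R=\{(x,y)\in\{0,1\}^n\times\{0,1\}^n\mid p(\mathbf g,x,y)\in S\}$ is $(h,K)$-spread. It is also *one-to-one*: each $x$ has at most one $y$, and each $y$ has at most one $x$.
- $P$ handles all *forward atoms* $p(\mathbf g,x,\mathtt Y)$ and all *backward atoms* $p(\mathbf g,\mathtt X,y)$, where $x,y\in\{0,1\}^n$.

The idea is to stop each successful derivation when it has instantiated a part of both vectors. Few solutions pass through the node reached, so there must be many such nodes. Yet each of them belongs to the trees of many queries.

**Lemma 16.** *Let $i,j\geq0$ be integers with $i+j=h$. There are finite sets of traces $U$ and $V$, and subsets $\mathcal X_\pi$ ($\pi\in U$) and $\mathcal Y_\pi$ ($\pi\in V$) of $\{0,1\}^n$, such that*
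$$|R|\leq cK\Big(2^{-i}\sum_{\pi\in U}|\mathcal X_\pi|+2^{-j}\sum_{\pi\in V}|\mathcal Y_\pi|\Big)\tag{2}$$
*and the following hold.*

- *For $\pi\in U$, the set $\mathcal X_\pi\times\{0,1\}^n$ is equational and $\dim\mathcal X_\pi>n-j$. The trace $\pi$ is a node of the tree of $p(\mathbf g,x,\mathtt Y)$ for every $x\in\mathcal X_\pi$.*
- *For $\pi\in V$, the set $\{0,1\}^n\times\mathcal Y_\pi$ is equational and $\dim\mathcal Y_\pi>n-i$. The trace $\pi$ is a node of the tree of $p(\mathbf g,\mathtt X,y)$ for every $y\in\mathcal Y_\pi$.*

*Proof.* Let $B=p(\mathbf g,[X_1,\ldots,X_n],[Y_1,\ldots,Y_n])$. For each $(x,y)\in R$, fix the trace $\sigma$ of a successful derivation of $p(\mathbf g,x,y)$.

By Lemma 3, every prefix $\pi$ of $\sigma$ can be run from $B$, and $p(\mathbf g,x,y)$ is an instance of $B_\pi$. So each entry of the two lists of $B_\pi$ is a bit or a variable. The instances of $B_\pi$ by bits form an equational set $W_\pi$. Let $\mathcal X_\pi$ and $\mathcal Y_\pi$ be its two projections.

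If $x'\in\mathcal X_\pi$, then $\pi$ can be run from a ground instance of $p(\mathbf g,x',\mathtt Y)$. By Lemmas 3 and 4, it is a node of the tree of this forward atom. The same argument applies to $\mathcal Y_\pi$.

Let $a_\pi$ be the number of variables that occur in the first list of $B_\pi$ but not in the second. Define $b_\pi$ symmetrically. We make three observations.

(a) *For the empty trace, both numbers are $n$.* This is immediate.

(b) *For $\pi=\sigma$, both numbers are $0$.* Suppose $a_\sigma>0$. Then $(x',y)\in W_\sigma$ for some $x'\neq x$. The atom $p(\mathbf g,x',y)$ is handled, since it is an instance of a backward atom, and $\sigma$ can be run from it. By Lemma 4 it succeeds. This contradicts that $R$ is one-to-one. The case $b_\sigma>0$ is symmetric.

(c) *A literal step changes neither number.* Let $Q_\pi$ begin with $\neg H$. The atom $p(\mathbf g,x,[Y'_1,\ldots,Y'_n])$, with fresh $Y'_l$, is handled. It has an mgu with $B_\pi$ that binds only the $Y'_l$ and the variables of the first list of $B_\pi$. By Lemmas 3 and 4, this mgu makes $H$ ground. So every variable of $H$ occurs in the first list and, symmetrically, in the second. The step only binds these shared variables to bits.

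Let $\pi$ be the longest prefix of $\sigma$ with $a_\pi>n-j$ or $b_\pi>n-i$. It exists by (a), since $h\geq1$, and it is a proper prefix by (b). By (c), the next step $e$ is a clause. By the choice of $\pi$,
$$a_{\pi e}\leq n-j,\qquad b_{\pi e}\leq n-i.$$
Charge $(x,y)$ to the pair $(\pi,e)$. Put $\pi$ in $U$ if $a_\pi>n-j$, and in $V$ otherwise.

Let $\pi\in U$ and $d=\dim\mathcal X_\pi$, so that $d\geq a_\pi>n-j$. Since $\mathcal X_{\pi e}\subseteq\mathcal X_\pi$, we have
$$\dim W_{\pi e}=\dim\mathcal X_{\pi e}+b_{\pi e}\leq d+n-i.$$
The codimension of $W_{\pi e}$ is thus at least $n-d+i$, and this number is less than $h$. Every solution charged to $(\pi,e)$ lies in $W_{\pi e}$. As $R$ is spread, the number of these solutions is at most
$$K2^{\,n-(n-d+i)}=K2^{-i}|\mathcal X_\pi|.$$

For $\pi\in V$ we obtain $K2^{-j}|\mathcal Y_\pi|$ in the same way. Each $\pi$ is paired with at most $c$ clauses, and (2) follows. ∎

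Let $T_\to$ be the average cost of the $2^n$ forward atoms, and $T_\leftarrow$ that of the $2^n$ backward atoms.

**Theorem 17.** *Under the assumptions of this subsection, if $R$ is the graph of a bijection of $\{0,1\}^n$, then*
$$T_\to\, T_\leftarrow\geq\frac{2^h}{8c^2K^2}.$$

*Proof.* The sum $\sum_{\pi\in U}|\mathcal X_\pi|$ counts distinct pairs consisting of a forward atom and a node of its tree. It is therefore at most $2^nT_\to$. The other sum in (2) is at most $2^nT_\leftarrow$. Since $|R|=2^n$, we obtain
$$1\leq cK\,(2^{-i}T_\to+2^{-j}T_\leftarrow)\qquad\text{whenever } i,j\geq 0 \text{ and } i+j=h.$$

Let $i$ be least with $2^i\geq2cKT_\to$, so that $2^i<4cKT_\to$. If $i>h$, then $T_\to>2^h/(2cK)$, and the claim holds because $T_\leftarrow\geq1$. Otherwise the inequality gives
$$T_\leftarrow\geq\frac{2^{h-i}}{2cK}>\frac{2^h}{8c^2K^2T_\to}.\qquad ∎$$

### 5.2 Linear Maps

Matrices are over GF(2) and are represented as lists of rows. Put
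$$r=\Big\lceil\sqrt{2n\log_2(2n+1)+n}\,\Big\rceil=O(\sqrt{n\log n}).$$

**Lemma 18.** *Let $E$ be a uniformly random $m\times2n$ matrix. With probability at least $1-4\cdot2^{-n}$, every equational set $W$ of dimension $d$ satisfies*
$$|W\cap\ker E|\leq2^{\,r+\max(0,d-m)}.$$
*In that case, if $m\geq n$, the relation $\ker E$ is $(n,2^r)$-spread.*

*Proof.* Let $W_0$ be the linear space parallel to $W$. Then $|W\cap\ker E|\leq|W_0\cap\ker E|$. The space $W_0$ is determined by which coordinates are constant on $W$ and which of the others are equal. So there are at most $(2n+1)^{2n}$ such spaces.

In a basis of $W_0$, the restriction of $E$ is a uniformly random $m\times d$ matrix. The bound can fail only if its rank is at most $k=\min(m,d)-r$, which requires $k\geq0$.

The space $\mathrm{GF}(2)^m$ has fewer than $4\cdot2^{k(m-k)}$ subspaces of dimension $k$. Each contains all $d$ columns with probability $2^{-(m-k)d}$. The failure probability for $W_0$ is thus at most
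$$4\cdot2^{-(m-k)(d-k)}\leq4\cdot2^{-r^2}.$$
Summing over all $W_0$ proves the first claim. The second follows from $\max(0,d-m)\leq n-\min(2n-d,n)$. ∎

Let MV be the set of atoms $\mathtt{mv}(M,x,y)$ in which $M$ is a square matrix and $y=Mx$. A forward call multiplies, and a backward call solves a linear system. Our main lower bound is the following.

**Theorem 19.**

1. *For all but a fraction $64\cdot2^{-n}$ of the invertible $n\times n$ matrices $M$, the following holds. Every general program with at most $c$ clauses that implements MV and handles the forward and backward atoms for $M$ satisfies*
$$T_\to\,T_\leftarrow\geq\frac{2^{\,n-2r}}{8c^2}.$$
2. *For each rational $\lambda\in[0,1]$, some definite program implements MV and has, on all invertible $n\times n$ matrices, forward cost at most $2^{\lambda n}n^{O(1)}$ and backward cost at most $2^{(1-\lambda)n}n^{O(1)}$.*

*Proof.* 1. Apply Lemma 18 with $m=n$, and write $E=(E_1\mid E_2)$. Both blocks are invertible with probability greater than $1/16$. Conditioned on this event, $M=E_2^{-1}E_1$ is a uniformly random invertible matrix, and $\ker E$ is its graph.

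Hence all but the stated fraction of the invertible matrices have an $(n,2^r)$-spread graph. Theorem 17 applies to each of them.

2. The program first checks that its first argument is an $n\times n$ matrix $M$, and computes two index sets $I$ and $J$.

- If $M$ is singular, then $I=\{1,\ldots,n\}$ and $J=\emptyset$.
- Otherwise $I=\{1,\ldots,n-\lfloor\lambda n\rfloor\}$. The set $J$ has size $\lfloor\lambda n\rfloor$ and is chosen so that the linear forms $x_l$ ($l\in I$) and $(Mx)_l$ ($l\in J$) are independent. This is possible because the rows of $M$ span the space, and Gaussian elimination finds $J$.

The program then unifies its other two arguments with lists of $n$ fresh variables. Using the facts `bit(0)` and `bit(1)`, it calls `bit` on the entries indexed by $I$ in the first list and by $J$ in the second. From these ground values it computes the unique pair $(x,Mx)$ that has them, and unifies this pair with the two lists.

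This program implements MV. Apart from the calls of `bit`, each branch has polynomial cost. There are $2^{|J|}$ branches for a forward atom and $2^{|I|}$ for a backward atom. ∎

The values $\lambda=0$ and $\lambda=1$ give polynomial programs for the two modes separately, and a groundness test could choose between them. Without such a test, a program with polynomial forward cost has backward cost $2^{n-o(n)}$.

The cost measures the search for all answers. One might hope that a good order of search finds a first answer quickly. The next result concerns failing queries, for which every order must visit the whole tree.

Let LIN be the set of atoms $\mathtt{lin}(M,N,x,y)$ in which $M$ and $N$ are matrices of the same shape and $Mx=Ny$.

**Theorem 20.** *For every sufficiently large $n$ there are $(n+r+1)\times n$ matrices $M,N$ of rank $n$ with the following property. Let a general program with at most $c$ clauses implement LIN and handle the forward and backward atoms for $M,N$. Then one of these atoms has no answer and has cost at least $2^{\lfloor n/2\rfloor-2r-3}/c$.*

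*Proof.* Let $m=n+r+1$, and let $E=(M\mid N)$ be random. Each block has rank less than $n$ with probability at most $2^{n-m}$. So for large $n$ we can fix $E$ such that both blocks have rank $n$ and the conclusion of Lemma 18 holds. Then $R=\ker E$ is one-to-one and $(n,2^r)$-spread, and $|R|\geq2^{n-r-1}$.

Apply Lemma 16 with $i=\lfloor n/2\rfloor$ and $j=\lceil n/2\rceil$. For large $n$, each $\mathcal X_\pi$ has dimension $d\geq r+1$. By Lemma 18, the set $\mathcal X_\pi\times\{0,1\}^n$ contains at most $2^{r+d+n-m}=2^{d-1}$ elements of $R$. So at least half of the vectors in $\mathcal X_\pi$ give forward atoms without answers. The same holds for $\mathcal Y_\pi$.

Let $T$ be the largest cost of a forward or backward atom without answers. Each sum in (2) is then at most $2\cdot2^nT$. Therefore
$$2^{n-r-1}\leq c\,2^r\cdot 2\cdot2^{-\lfloor n/2\rfloor}\cdot2^{n+1}T,$$
which is the claim. ∎

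In the last two theorems the input has size $\Theta(n^2)$. An example with inputs of size $O(n)$ shows that Proposition 14 is optimal.

**Proposition 21.** *There are a specification and two modes, each implementable at polynomial cost, with the following property. Every general program that implements the specification and handles both modes has worst-case cost $2^{\Omega(N)}$ on inputs of size at most $N$.*

*Proof.* Take the atoms $\mathtt{mul}(g,a,x,y)$ in which $g$ is an irreducible polynomial of degree $n$ over GF(2), $a$ is a non-zero element of the field defined by $g$, and $y=ax$ in this field. All four are given as lists of coefficients. Both the mode with inputs $g,a,x$ and the mode with inputs $g,a,y$ are computable in polynomial time.

Fix $g$, and let $R_a$ be the graph of $x\mapsto ax$. A non-zero linear form $u\cdot x+v\cdot y$ vanishes on at most one $R_a$. Indeed, if it vanishes on $R_a$ and $R_b$ with $a\neq b$, then $v\cdot((a-b)x)=0$ for all $x$. So $v=0$, and then $u=0$.

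By the entropy bound for binomial sums, at most $2^{0.94n}$ forms involve at most $n/5$ of the $2n$ coordinates. For large $n$ we can therefore choose $a\neq0$ such that no non-zero form of this kind vanishes on $R_a$.

Let $h=\lfloor n/10\rfloor$. An equational set of codimension $k$ satisfies $\min(k,h)$ independent equations, each involving at most two coordinates. By the choice of $a$, their linear parts remain independent on $R_a$. Hence $R_a$ is $(h,1)$-spread. Theorem 17 gives $\max(T_\to,T_\leftarrow)\geq2^{h/2}/(3c)$, while the inputs have size $O(n)$. ∎

### 5.3 Partially Instantiated Inputs

Theorem 13 also covers calls in which only a part of an argument is known. Here the cost can be much higher.

Let TREE be the set of atoms $\mathtt{tree}(t)$ in which $t$ is a binary tree built from `[]` and $\mathtt{node}(t_1,b,t_2)$, with labels $b\in\{\mathtt 0,\mathtt 1\}$. For words $w$ over $\{\mathsf l,\mathsf r\}$ define
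$$t_\varepsilon=\mathtt{node}(\_,[\,],\_),\qquad t_{\mathsf lw}=\mathtt{node}(t_w,\_,\_),\qquad t_{\mathsf rw}=\mathtt{node}(\_,\_,t_w),$$
where each $\_$ is a fresh variable.

The linear atom $\mathtt{tree}(t_w)$ has no answers, because the label at $w$ is not a bit. A traversal that could skip unbound subterms would discover this in $O(|w|+1)$ steps.

**Theorem 22.** *Let $n\geq1$ and $c\geq2$. Let a general program with at most $c$ clauses implement TREE and handle $\mathtt{tree}(t_w)$ for all $w$ of length $n$. Then one of these atoms has cost at least $2^{2^{n-1}}/(2c)$. Conversely, one definite program implements TREE and handles these atoms, for every $n$, at cost $2^{O(2^n)}$.*

*Proof.* Put $N=2^n$. Let $B=\mathtt{tree}(t)$, where $t$ is the complete tree with nodes at depths $0,\ldots,n$. Its $N$ labels at depth $n$ are distinct variables, and its other labels are `0`.

For each of the $2^N$ instances of $B$ by bits, fix the trace $\sigma$ of a successful derivation. For a prefix $\pi$ of $\sigma$, each label of $B_\pi$ is a bit or a variable. Call a word $w$ of length $n$ *open at $\pi$* if the label of $B_\pi$ at $w$ is a variable $Z$.

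In that case $B_\pi\{Z/[\,]\}$ is an instance of $\mathtt{tree}(t_w)$, and $\pi$ can be run from it. By Lemmas 3 and 4, this has three consequences.

- The trace $\pi$ is a node of the tree of $\mathtt{tree}(t_w)$.
- We have $\pi\neq\sigma$, since no instance of $\mathtt{tree}(t_w)$ is in TREE.
- If $Q_\pi$ begins with $\neg H$, then $H\{Z/[\,]\}$ is ground. So the next step of $\sigma$ is $\neg H\{Z/\mathtt 0\}$ or $\neg H\{Z/\mathtt 1\}$.

Let $\pi$ be the longest prefix of $\sigma$ at which more than $N/2$ words are open, and let $e$ be the next step. For a given $\pi$ there are at most $c$ possibilities for $e$. The atom $B_{\pi e}$ has at most $2^{N/2}$ instances by bits. Hence at least $2^{N/2}/c$ distinct traces $\pi$ arise.

Each of them is a node in more than half of the $N$ trees. So one of the trees has at least $2^{N/2}/(2c)$ nodes.

For the upper bound, check the tree level by level.

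```
tree(T) ← level([T]).
level([]).
level([T|Ts]) ← expand([T|Ts],Us), level(Us).
expand([],[]).
expand([[]|Ts],Us) ← expand(Ts,Us).
expand([node(L,B,R)|Ts],[L,R|Us]) ← bit(B), expand(Ts,Us).
bit(0).    bit(1).
```

Every derivation of $\mathtt{tree}(t_w)$ fails by level $n$, after $O(2^n)$ steps. Each node has at most two children. ∎

## 6 Comparing with the Approach of Bossi, Cocco, Etalle and Rossi

We recall their notions for a definite program regarded as a single module.

A *level mapping* assigns a natural number $|G|$ to each ground atom $G$. The program is *acceptable* with respect to $|\ |$ and a model $I$ if $|H|>|B|$ for every ground clause instance $H\leftarrow\mathbf A,B,\mathbf B$ with $I\models\mathbf A$. An atom is *bounded* if the levels of its ground instances are bounded. A query is *strongly bounded* if every atom selected in its derivations is bounded.

Bossi et al. (2002) prove that strongly bounded queries terminate in hierarchies of acceptable modules. They also give a module that terminates on its intended calls but is not acceptable. We show that, for decidable relations, such a module can always be rewritten. We use the following result.

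**Theorem 23 (Apt and Pedreschi 1993).** *Suppose that all LD-derivations of ground queries in a definite program are finite. Then the program is acceptable with respect to some level mapping and model, for which an atom is bounded iff all its LD-derivations are finite.*

**Theorem 24.** *Let $S$ be decidable. Then $(S,\mathcal C)$ is realizable iff $S$ is implemented by a definite program that is acceptable with respect to a level mapping and model for which every atom of $\mathcal C$ is strongly bounded.*

*Proof.* Sufficiency is the result of Bossi et al. just recalled.

For necessity, use the construction of Theorem 10 with the additional brackets $(\{G\}\cap S,\mathit{co}(G))$, for all ground $p$-atoms $G$. We check that every ground atom $\mathtt{stage}(k,t)$ terminates.

If $k$ is not a numeral, or $t$ is not the argument list of a $p$-atom, then both clauses fail finitely. Otherwise some later stage settles that $p$-atom, because every bracket occurs infinitely often. By Lemma 9, all other ground atoms terminate as well.

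So Theorem 23 applies. Every atom selected in a derivation of a terminating query itself terminates, and is therefore bounded. ∎

Thus, for definite modules, acceptability and strong boundedness certify every realizable interface with a decidable relation, after a change of implementation.

Our results also determine the role of renaming. By Corollary 11 and Proposition 14, a library never has to export one predicate per mode in order to terminate. By Theorem 19 and Proposition 21, it may have to do so in order to run at subexponential cost.

## 7 Conclusions

We have characterized the termination guarantees that a pure module can offer under LDNF-resolution, and shown that combining them can be exponentially or doubly exponentially expensive. Both results rest on one fact: the trees of all non-floundering calls of a predicate are parts of a single tree, which does not depend on the call.

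Bezem (1993) proves that every total recursive function is computed by a recurrent program. Theorem 10 treats arbitrary relations and arbitrary classes of non-ground atoms, and its condition is also necessary. Pedreschi, Ruggieri and Smaus (2002) classify given programs by the selection rules under which they terminate. They also transform programs with bounded nondeterminism into strongly terminating ones. We fix the selection rule and quantify over all programs for a relation.

Kiselyov et al. (2008) give pure arithmetic predicates for which every request for an answer returns, provided that the arguments share no variables. Their notion allows infinite streams of answers, while ours does not. Theorem 13 and Example 12 show that shared variables mark a general boundary. Section 5 shows that some elementary algebraic relations have no efficient definition in this style.

Several ingredients come from earlier work. Brackets are built from resultants, as used in partial deduction (Lloyd and Shepherdson 1991). Complements of patterns underlie the transformational treatment of negation (Barbuti et al. 1990). The counting in Lemma 16 is in the spirit of lower bounds for decision trees and for branching programs that recognize codes (Jukna 2012). The choice of $a$ in Proposition 21 is Wozencraft's argument (see Justesen 1972).

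Mercury compiles a separate procedure for each mode (Somogyi et al. 1996), and Hanus (2022) shows operational gains from evaluating given logic programs as functional logic programs. Our bounds show that the gain from separate procedures cannot in general be recovered by rewriting the pure program. The closest result of this form known to us is the logarithmic separation of pure from impure Lisp for on-line symbolic computations (Pippenger 1997).

Our lower bounds concern search trees. Whether they remain exponential under tabling, where equal subgoals are shared, is left open.
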